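# Equilibrium Supply Chain Networks With Congestion: A Sharp Threshold for Link Concentration and Existence Under Moderate Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the supply chain formation game of Amelkin and Vohra (2019), $n$ competing retailers choose links to $m$ unreliable suppliers. Without congestion, the retailers all gather at one supplier. With congestion, the existence of a non-empty pure equilibrium under moderate costs was left as a conjecture.

We prove two results, both assuming that single-sourcing is profitable at an unused supplier and at a supplier of average load. First, we find the exact range of costs in which concentration on one supplier is the only non-empty equilibrium. Second, we show that an equilibrium with every retailer active exists whenever either the congestion cost or the linking cost is below a bound independent of $n$ and $m$. When $n\ge 11m$, neither bound is needed. The equilibria we construct are nearly regular and require no divisibility conditions.

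## 1. Introduction

A retailer who shares a supplier with her rivals receives her input when they receive theirs, which is when the input is cheap. She also waits in their queue. Amelkin and Vohra (2019), henceforth AV, model this trade-off as a network formation game. Each firm succeeds in production with probability $\lambda$, each link costs $c$, and congestion is penalized at rate $\gamma$.

AV's main theorem concerns $\gamma=0$. Under a profitability assumption, the only non-empty equilibria are then the *cones*, in which all retailers hold a single link to the same supplier. For $\gamma>0$ and general $n$ and $m$, they state the same conclusion for $\gamma<(1-\lambda)^2(1+\lambda)/n$, and they study one regular network whose existence they assume. They conjecture that a non-empty equilibrium always exists under moderate linking and congestion costs.

We ask how far the cone theorem extends and whether an equilibrium exists beyond that point. Under a profitability condition (Assumption 1), our findings are the following.

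▷ *Link concentration has a sharp threshold.* The non-empty equilibria are exactly the cones if and only if
$$\gamma<\gamma^*:=\min\left\{\frac{2(1-\lambda)^2(1+\lambda)}{n+1},\ \frac{4(1-\lambda)^2+8c/(\lambda D^2)}{2n+1}\right\},$$
where $D$ is the demand per retailer. This extends AV's theorem and corrects their low-congestion bound.

▷ *Moderate congestion guarantees an equilibrium in chains of every size.* If $\gamma\le(1-\lambda)^2(1+\lambda)/9$, then an equilibrium with all retailers active exists, with no further condition on $n$, $m$ or $c$. For existence, the factor $n$ in AV's bound is thus replaced by a constant. This proves their conjecture under an explicit reading of "moderate".

▷ *Higher congestion is covered when links are cheap or retailers are numerous.* For any $\gamma>0$, such an equilibrium exists if $c$ is below a positive bound depending only on $\lambda,\gamma,D$. It also exists if $n\ge 11m$.

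We do not settle existence when congestion is high, links are expensive and $n<11m$ all at once.

Sec. 2 reviews earlier work and Sec. 3 sets up the game. Sec. 4 proves the threshold, and Sec. 5 proves existence.

## 2. Prior Work

The model, the expected payoff formula and the conjecture (their Sec. 5.3) are due to AV, whose price mechanism follows Bimpikis et al. (2019). Table 1 compares their equilibrium results with ours.

| Result | Chain size | Cost regime | Conclusion |
|---|---|---|---|
| AV, Theorem 3 | any | $\gamma=0$ | cones only |
| AV, Theorem 4 | $n=m=2$ | $c=0$ | list of equilibria |
| AV, Theorem 5 | any | $\gamma<(1-\lambda)^2(1+\lambda)/n$ | cones only (see Sec. 4.2) |
| AV, Theorem 6 | regular network assumed to exist | ideal degree and load attained exactly | one equilibrium |
| Theorem 1 below | any | if and only if $\gamma<\gamma^*$ | cones only |
| Theorem 2 below | any | size-independent bound on $\gamma$ or $c$, or $n\ge11m$ | existence |

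*Table 1. Results on non-empty equilibria. Each row carries a profitability assumption.*

Amelkin and Vohra (2019b) and Elliott et al. (2022) also study endogenous supply networks, with different payoffs.

The game resembles a congestion game, but the general existence theorems known to us do not cover it. Rosenthal (1973) requires equal weights. Ackermann et al. (2009) treat matroid games with fixed weights and monotone costs, and Harks et al. (2014) let players split demand in fixed integral units. Here a retailer's weight changes with her number of links, and a supplier's cost is not monotone in its load.

For resource-dependent weights with proportional costs, Harks and Klimm (2016) show that only affine costs guarantee a pure equilibrium. Siialov et al. (2026) obtain exact equilibria in that class with two resources, counterexamples with more, and approximate equilibria when the resources are fixed and the players are many. Our equilibria are exact, and the number of suppliers is unbounded.

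We borrow three tools: Rosenthal's potential, a cyclic assignment in the spirit of McNaughton's (1959) wrap-around rule, and AV's device of comparing one link of a retailer with her average link. Single-link games with a U-shaped cost were studied by Feldman and Tamir (2012).

## 3. Preliminaries and Notation

**Supply Chain:** There are $n\ge2$ retailers and $m\ge2$ suppliers. Retailer $i$ chooses a set $N_i$ of suppliers and splits an order of $D>0$ units equally among them. She is *active* if $N_i\neq\emptyset$. Independently of the others, each firm passes on its whole input with probability $\lambda\in(0,1)$ and nothing otherwise. Each tier sells at the price $nD$ minus its total output.

**Payoffs:** A retailer earns her sales minus her purchases. She pays $c\ge0$ per link, and she pays $\gamma/2>0$ times the mean squared output of her suppliers. Inactive retailers earn zero. An *equilibrium* is a pure Nash equilibrium in expected payoffs.

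**Loads:** The *load* of supplier $j$ is $F_j=\sum_{i:j\in N_i}1/|N_i|$. For a given retailer, the *residual load* $L_j$ is the same sum without her term. A supplier is *used* if $F_j>0$. A network is *balanced* if all retailers are active, their degrees differ by at most one, and the degrees of used suppliers differ by at most one.

Suppose $n^a$ retailers are active. By AV's Proposition 3, one who links to a set $S$ of size $k\ge1$ has
$$\frac{\mathbb E\pi}{\lambda D^2}=(1-\lambda)\big(\lambda(1+\lambda)n^a-\lambda^2-n\big)+\frac{(1-\lambda)^2}{k}+\frac1k\sum_{j\in S}\Big[(1-\lambda)^2(1+\lambda)L_j-\frac\gamma2\Big(L_j+\frac1k\Big)^2\Big]-\frac{ck}{\lambda D^2}.$$
Define
$$\theta=\frac{(1-\lambda)^2(1+\lambda)}{\gamma},\qquad \mu=\frac{2\lambda\theta}{1+\lambda},\qquad \sigma=2\theta-\mu,\qquad \kappa=\frac{2c}{\gamma\lambda D^2}.$$
Completing the square gives $\mathbb E\pi=\frac12\gamma\lambda D^2\,[B(n^a)-C(S)]$, where
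$$C(S)=\frac1k\sum_{j\in S}\Big(L_j+\frac1k-\theta\Big)^2+\frac\mu k+\kappa k \tag{1}$$
and $B(n^a)=\theta^2+\frac2\gamma(1-\lambda)(\lambda(1+\lambda)n^a-\lambda^2-n)$. We call $C(S)$ the retailer's *cost*. Suppliers are compared through the identity
$$\Big(L+\frac1k-\theta\Big)^2-\Big(L'+\frac1k-\theta\Big)^2=(L-L')\Big(L+L'+\frac2k-2\theta\Big). \tag{2}$$
In particular, an unused supplier is no better than one of residual load $L$ whenever $L+2/k\le2\theta$.

**Assumption 1 (Profitable Single-Sourcing).** *When all retailers are active, a single link to a supplier of residual load $L$ gives a positive payoff for $L=0$ and for $L=(n-1)/m$. Equivalently, for these two values,*
$$c+\tfrac12\gamma\lambda D^2\big[(L+1)^2-2\theta L\big]<\lambda(1-\lambda)(\lambda^2+\lambda-1)(n-1)D^2 .$$

The case $L=0$ is the condition of AV's Assumptions 1 and 2, that the network with parallel links is profitable. By (2), it implies the other case when $(n-1)/m\le2\theta-2$, and hence whenever $\gamma<\gamma^*$.

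Assumption 1 is in force throughout. It implies $\lambda>(\sqrt5-1)/2$, so
$$\tfrac34\theta<\mu<\theta<\sigma<\tfrac54\theta. \tag{3}$$

In the *restricted game*, every retailer must be active and minimizes (1).

**Lemma 1 (Participation).** *Every equilibrium of the restricted game is an equilibrium with positive payoffs.*

*Proof of Lemma 1:* Each retailer sees some supplier with $0\le L_j\le(n-1)/m$. The payoff from a single link is concave in $L_j$, so it is positive by Assumption 1. Her best response pays at least as much. ∎

**Lemma 2 (Dealing Links).** *Let the integers $0\le a_j\le N$ sum to $kN$. List the suppliers in any order, repeating supplier $j$ consecutively $a_j$ times, and deal the entries cyclically to $N$ retailers. Then each retailer gets $k$ distinct suppliers. From any $P$ consecutive entries she gets $\lfloor P/N\rfloor$ or $\lceil P/N\rceil$.*

*Proof of Lemma 2:* A retailer's successive entries are exactly $N$ positions apart. ∎

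## 4. Strategic Formation Under Low Congestion

### 4.1. Analysis

**Lemma 3 (Single Links).** *If $\sigma+2\kappa>n+\frac12$, then no set of two or more suppliers is ever a best response, and the restricted game has a balanced equilibrium.*

*Proof of Lemma 3:* Let $|S|=k\ge2$, and let $\bar L\le(n-1)/k$ be the mean residual load on $S$. Then
$$\frac1k\sum_{j\in S}C(\{j\})-C(S)=\Big(1-\frac1k\Big)\Big(2\bar L+1+\frac1k-\sigma-\kappa k\Big)\le\Big(1-\frac1k\Big)\Big(n+\frac12-\sigma-2\kappa\Big)<0.$$
So some single link beats $S$.

Among single-link networks, a minimizer of Rosenthal's potential $\sum_j\sum_{i=1}^{F_j}(i-\theta)^2$ is therefore an equilibrium. Choose a minimizer with the least $\sum_jF_j^2$, and suppose two used suppliers have loads $p\le q-2$. A client of the first does not gain by moving to the second, so (2) gives $p+q+1\ge2\theta$. Then moving a client in the opposite direction does not raise the potential, and it lowers $\sum_jF_j^2$. This is a contradiction. ∎

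For $2\le s\le m$, let $K_s$ be the network in which all retailers link to the same $s$ suppliers.

**Lemma 4 (Complete Blocks).** *In $K_s$:*

*(a) No non-empty subset of the $s$ suppliers is a profitable deviation if*
$$\kappa s(s-1)\le\frac{2n-1}{s}+\frac1{s-1}-\sigma. \tag{4}$$

*(b) No set of size $k>s$ is a profitable deviation if $\frac{n+1}s+\frac2{s+1}\le2\theta$.*

*In particular, $K_2$ is an equilibrium if $\sigma+2\kappa\le n+\frac12$ and $n+3\le4\theta$.*

*Proof of Lemma 4:* Put $L=(n-1)/s$ and $y=1/k$. Keeping only $k<s$ links changes the cost by $(y-\frac1s)(2L+y+\frac1s-\sigma-\kappa ks)$, which is non-negative under (4).

In (b) we have $L+2y\le2\theta$, so some cheapest $k$-set contains all $s$ used suppliers. Moving to it changes the cost by
$$\kappa(k-s)+\Big(y-\frac1s\Big)\Big[(n-1)\Big(\frac{n+1}s+2y-2\theta\Big)+y+\frac1s-\sigma\Big].$$
The hypothesis gives $y+\frac1s\le\theta<\sigma$, so the square bracket is negative and the change is positive.

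For $s=2$, condition (4) reads $\sigma+2\kappa\le n+\frac12$. The inequality $n+3\le4\theta$ implies the hypothesis of (b). It also gives $L+2\le2\theta$, so unused suppliers do not help in sets of size at most two. Lemma 1 completes the proof. ∎

**Theorem 1 (Exact Range of Link Concentration).** *Under Assumption 1, the non-empty equilibria are exactly the cones if and only if $\gamma<\gamma^*$.*

*Proof of Theorem 1:* The condition $\gamma<\gamma^*$ says that $2\theta>n+1$ and $\sigma+2\kappa>n+\frac12$.

*1) Sufficiency.* Take a non-empty equilibrium with $k$ active retailers. By Lemma 3, each has one link. Any two residual loads sum to at most $n-1$, so by (2) the larger one is strictly better. If two suppliers were used, a client of the weakly less loaded one would move to the other. Hence one supplier is used.

The active retailers have $B(k)-(k-\theta)^2-\mu-\kappa\ge0$. If $k<n$, an inactive retailer who joins them obtains this quantity plus
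$$\frac{2\theta\lambda}{1-\lambda}-(2k+1-2\theta)=\frac{2\theta}{1-\lambda}-2k-1.$$
This is positive, because $\lambda>\frac12$ and $2\theta>n+1$. So $k=n$ and the network is a cone. A non-empty equilibrium exists by Lemmas 1 and 3, and by symmetry every cone is one.

*2) Necessity.* There are three cases.

- If $2\theta<n+1$, a retailer in a cone gains by moving to an unused supplier, by (2).
- If $2\theta\ge n+1$ and $\sigma+2\kappa\le n+\frac12$, then $K_2$ is an equilibrium by Lemma 4.
- If $2\theta=n+1$ and $\sigma+2\kappa>n+\frac12$, divide the retailers between two suppliers, with one link each. By (2), each retailer is indifferent between these two, and no unused supplier is better. Lemmas 1 and 3 show that this is an equilibrium. ∎

### 4.2. Discussion of the Threshold

For $n=2$ and $c=0$ we get $\gamma^*=\frac45(1-\lambda)^2$, the first threshold in AV's Theorem 4. For fixed $\lambda$ and large $n$, $\gamma^*$ exceeds the bound $(1-\lambda)^2(1+\lambda)/n$ of their Theorem 5. When $\lambda>\frac{2n-1}{2n+1}$ and $c$ is small, however, $\gamma^*$ is below that bound. Between the two values $K_2$ is also an equilibrium, so the uniqueness claim of that theorem fails there.

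## 5. Strategic Formation Under Higher Congestion

### 5.1. The Marginal Value of a Link

Let $F_{\min}$ be the least load of a used supplier. Consider a retailer of degree $e$ whose residual loads at her own suppliers lie in $[\theta,F_{\min}]$. Write these loads as $\theta+x_1\le\dots\le\theta+x_e$, and put $x_k=F_{\min}-\theta$ for $k>e$. Define
$$W_k=\frac1k\sum_{j\le k}\Big(x_j+\frac1k\Big)^2+\frac\mu k,\qquad M_k=W_k-W_{k+1},\qquad r_k=\frac1k+\frac1{k+1}.$$

**Lemma 5 (Marginal Test).** *Call a $k$-set admissible if it contains only used suppliers or if $F_{\min}+2/k\le2\theta$. No admissible set of size at most $e$ is a profitable deviation if $M_k\ge\kappa$ for all $k<e$. No larger admissible set is one if $M_k\le\kappa$ for all $k\ge e$.*

*Moreover, $M_k=\frac{\mu+R_k}{k(k+1)}$, where, with $x=x_{k+1}$, gaps $g_j=x-x_j$ for $j\le k$, and $A=\sum_jg_j$,*
$$R_k=r_k+\sum_{j\le k}(x_j^2+2r_kx_j)-kx^2-\frac{2kx}{k+1}=2x(1-A)+(1-2A)r_k+\sum_{j\le k}g_j^2. \tag{5}$$
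*For non-negative arguments, $R_k$ increases in $x_1,\dots,x_k$ and decreases in $x_{k+1}$.*

*Proof of Lemma 5:* In an admissible $k$-set, each supplier new to the retailer contributes at least $(x_{e+1}+1/k)^2$ to the sum in (1). For a used supplier this holds because its load is at least $F_{\min}\ge\theta$. For an unused one it follows from (2). So the set costs at least $W_k+\kappa k$, while the current set costs exactly $W_e+\kappa e$. Telescoping proves the first two claims.

Expanding $W_k-W_{k+1}$ gives (5). Monotonicity is clear from the first form. ∎

### 5.2. Equilibria With Heavily Loaded Suppliers

The next proposition is the main step. Its proof arranges candidate networks so that, when an extra link is profitable in one candidate, that link is worth keeping in the next.

**Proposition 1 (Heavy Loads).** *Let $2\le s\le m$ and $\ell=n/s\ge\theta+2$. Suppose that $s=m$ or $\ell\le2\theta-2$. Then the restricted game has a balanced equilibrium using $s$ suppliers.*

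*Proof of Proposition 1:* All networks below use the same $s$ suppliers. Since $F_{\min}\le\ell$, every set is admissible. We write $\{\cdot\}$ for the fractional part and $(\cdot)_+$ for the positive part.

*1) Candidate networks.* For $1\le d\le s$, define
$$\delta=\frac1{d(d+1)},\quad t=\lfloor\ell d\rfloor,\quad h=nd-ts,\quad f=s-h\ge1,\quad u_d=\frac td-\theta,\quad v_d=\delta\Big\lfloor\frac\ell\delta\Big\rfloor-\theta.$$
We write $u=u_d$ and $v=v_d$. Note that $t\ge2d$ and $u>2-1/d$.

For $d=s$, the only candidate is $H_0=K_s$. For $d<s$ we have $t+1\le n$. We then define candidates $H_w$ for $w\in\{0,f\}$, and for all $0\le w\le f$ when $tf<n$, as follows.

- There are $w$ *wide* retailers of degree $d+1$ and $n-w$ *narrow* retailers of degree $d$.
- There are $h+w$ *heavy* suppliers with $t+1$ clients and $f-w$ *light* suppliers with $t$ clients.
- The $(d+1)w$ links of wide retailers are spread as evenly as possible over the heavy suppliers. Heavy supplier $j$ receives $b_j\le d+1$ of them, so it has $t+1-b_j\ge1$ narrow clients.

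We deal the wide links and the narrow links separately by Lemma 2. The list has the light suppliers first, followed by the heavy ones in order of increasing load.

The lemma needs $b_j\le w$, which for $w\ge1$ follows from $h+w\ge d+1$. This is clear for $w=f$. If $tf<n$, then $(t+1)h=nd-tf>n(d-1)$, so $h\ge d$.

The lemma also needs at most $n-w$ narrow clients per supplier. For $w=0$, this follows from $t+1\le n$. For $w=f$, the narrow counts differ by at most one and have mean $d(n-f)/s\le n-f$. For $0<w<f$, we have $n-w\ge(t-1)f+2\ge t+1$.

Light suppliers have load $t/d$, and heavy ones have load $t/d+(d+1-b_j)\delta$. Hence every retailer in every candidate has
$$0<u-1/d\le x_1\le\dots\le x_e\le u\le F_{\min}-\theta, \tag{6}$$
and Lemma 5 applies. For $w<f$ we have $F_{\min}-\theta=u$. In $H_f$, the loads are multiples of $\delta$ that differ by at most $\delta$ and average $\ell$. So a fraction $\psi=\{\ell/\delta\}$ of them equal $\theta+v+\delta$, and the rest equal $\theta+v$.

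*2) Choice of $d$.* When all $d$ gaps equal $1/(d+1)$, formula (5) gives
$$R_d=Q_d(x):=\frac{2x+r_d-1}{d+1}.$$
Call $d$ *rich* if $d\{\ell d\}\ge2$. For $d<s$, put
$$q_d=\begin{cases}Q_d(v_d)&\text{if }d+1\text{ is rich},\\ Q_d(u_{d+1})&\text{otherwise},\end{cases}\qquad \kappa_d=\frac{\mu+q_d}{d(d+1)},$$
and put $\kappa_s=0$.

With $\varphi=\{\ell(d+1)\}$, we have $v_d=u_{d+1}+\delta\lfloor d\varphi\rfloor$ and $\psi=\{d\varphi\}$. If $d+1$ is not rich, then $d\varphi<2d/(d+1)<2$. Therefore
$$v_d\ge u_{d+1}>\tfrac32,\qquad Q_d(v_d-\delta)\le q_d\le Q_d(v_d),\qquad q_1=Q_1(v_1),\qquad q_d>\tfrac2{d+1}. \tag{7}$$
From now on, $d$ is the least index with $\kappa\ge\kappa_d$.

*3) In every candidate, $M_k\ge\kappa$ for all $k<d$.* We may assume $d\ge2$. Since $\kappa<\kappa_{d-1}$, it suffices to show $R_k\ge q_{d-1}$. Raising $x_{k+1}$ to $u$ can only lower $R_k$, and by (6) the resulting gaps are at most $1/d$.

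If $k=d-1$ and $d$ is not rich, this gives $R_k\ge Q_{d-1}(u)=q_{d-1}$. That settles $d=2$, which is never rich.

Now let $d\ge3$, so that $u>\frac53$. From $v_{d-1}<u+1/d$ and (7), we get $q_{d-1}\le(2u+\frac12)/d$. Suppose the raised gaps have sum $A\le(d-2)/d$. Since $Ar_k\le\frac kd\cdot\frac2k$,
$$R_k\ge2u(1-A)-Ar_k\ge\frac{4u-2}d\ge\frac{2u+\frac12}d.$$
This covers $k\le d-2$. It also covers $k=d-1$ in $H_0$ when $d$ is rich. Indeed, each retailer then has at least $\lfloor(t+1)h/n\rfloor\ge\lfloor dh/s\rfloor\ge2$ heavy suppliers, so one gap is zero.

The remaining case is $k=d-1$ and $w\ge1$. Here $t(f-w)\le n-w$, so a retailer has at most one light supplier. The loads of her other suppliers differ by at most $\delta$. Her actual gaps thus have sum $A\le\frac1d+(d-2)\delta\le\frac5{12}$, and
$$R_k\ge\tfrac76\big(u-\tfrac13\big)\ge\tfrac13\big(2u+\tfrac12\big)\ge q_{d-1}.$$

If $d=s$, then $K_s$ is an equilibrium: sets of size above $s$ exist only when $s<m$, and Lemma 4(b) then excludes them. So assume $d<s$.

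*4) Reduction to three conditions.* For $k\ge e$, the value $x_{k+1}$ and the non-zero gaps do not depend on $k$. There are at most $e$ such gaps, each at most $1/e$, so $A\le1$. By (7), $\kappa\ge\kappa_d>2/(d(d+1)^2)$. Hence
$$R_{k+1}-R_k=(2A-1)(r_k-r_{k+1})\le\frac2{k(k+2)}\le2(k+1)\kappa.$$
So $M_k\le\kappa$ implies $M_{k+1}\le\kappa$ for $k\ge e$. A candidate is therefore an equilibrium if it satisfies:

- **(N)** $M_d\le\kappa$ for narrow retailers;
- **(W1)** $M_d\ge\kappa$ for wide retailers;
- **(W2)** $M_{d+1}\le\kappa$ for wide retailers.

*5) $H_f$ satisfies (N) and (W2).* A narrow retailer has $x_{d+1}=v$. Her gap is $1/(d+1)$ at a supplier with the larger load and $1/d$ at one with the smaller load. So $R_d\le Q_d(v)$, which proves (N) if $q_d=Q_d(v)$.

Otherwise $q_d=Q_d(v-\delta)$ and $\psi=d\varphi-1<\frac{d-1}{d+1}$. Suppliers with the smaller load have some number $a\ge1$ of narrow clients, and the others have $a+1$. The mean number of smaller-load suppliers per narrow retailer is
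$$\frac{da(1-\psi)}{a+\psi}\ge\frac{d(1-\psi)}{1+\psi}>1.$$
By Lemma 2, each narrow retailer has a gap equal to $1/d$. Thus
$$R_d\le Q_d(v)-\delta(2v+r_d)\le Q_d(v)-\frac{2\delta}{d+1}=q_d,$$
and (N) holds.

A wide retailer has $x_{d+2}=v$ and $d+1$ gaps, each at least $(d-1)\delta$. Substituting in (5) gives
$$R_{d+1}\le\frac1d\Big(2v-1+\delta+\frac4{d+2}\Big).$$
For (W2), it suffices that $\frac d{d+2}R_{d+1}\le q_d$. For $d=1$, this follows from $\frac13(2v+\frac56)\le v+\frac14$. For $d\ge2$, the bound $q_d\ge Q_d(v-\delta)$ reduces it to $2v\ge3+3\delta-\frac4{d+2}$. This holds because $v>\frac32$.

*6) The case $tf\ge n$.* Let $p=\lfloor tf/n\rfloor\ge1$ and $Y=2u+r_d$, so that $Y>4-\delta>3$. In $H_0$, each retailer has at least $p$ light suppliers, each with gap $1/d$. Hence
$$R_d\le Y-\frac pdY-p\delta. \tag{8}$$

In $H_f$, the mean of the $b_j$ is $\beta=(d+1)f/s$. Since $tf<(p+1)n$ and $nd=(t+1)s-f$,
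$$\beta<(p+1)\frac{(d+1)(t+1)}{td+2}.$$
For $d\ge2$, the fraction is at most $\frac32$, because $(t-2)(d-2)\ge0$. For $d=1$, we have $\beta\le2$ directly. In both cases $\lceil\beta\rceil\le2p+1$, so $v\ge u+(d-2p)\delta$.

A wide retailer in $H_f$ has $x_1,\dots,x_{d+1}$ in the interval $[v-\frac1{d+1},\,v+\delta-\frac1{d+1}]$. Monotonicity and (5) give
$$R_d\ge\frac d{d+1}(2v+\delta)\ge Y-\frac Y{d+1}-4p\delta. \tag{9}$$
The bound in (9) exceeds the bound in (8) by at least $p\delta(Y-3)>0$. So either $H_0$ satisfies (N), or $H_f$ satisfies (W1). In either case we have an equilibrium.

*7) The case $tf<n$.* Now $\beta<(d+1)(t+1)/(td+1)\le2$. The mean of the $b_j$ in $H_w$ is $(d+1)w/(h+w)\le\beta$, so every $b_j\le2$. Exactly $(h-dw)_+$ heavy suppliers have $b_j=0$, and exactly $(dw-h)_+$ have $b_j=2$.

Let $\rho_i$ be the value of $R_d$ when $x_{d+1}=u$, $i$ gaps equal $\delta$, and the other gaps are zero. It decreases in $i$. Put $i_w=\min\{d,(d(w+1)-h)_+\}$. For $w<f$, we compare two retailers.

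- A narrow retailer in $H_w$ has a zero gap only at suppliers with $b_j=0$, and her other gaps are at least $\delta$. So she has $R_d\le\rho_{i_w}$.
- A wide retailer in $H_{w+1}$ has $x_j=u$ where $b_j=1$ and $x_j=u-\delta$ where $b_j=2$. Raising $x_{d+1}$ to $u$ shows that she has $R_d\ge\rho_{i_w}$.

Take the least $w<f$ with $(\mu+\rho_{i_w})\delta\le\kappa$, or take $w=f$ if there is none. By minimality, $H_w$ satisfies (W1). If $w=f$, part 5 finishes the proof.

If $w<f$, then (N) holds by the choice of $w$. A wide retailer has $R_{d+1}\le2u+r_{d+1}$. Since $(d+1)r_{d+1}<2<2u$,
$$\frac d{d+2}R_{d+1}\le\frac d{d+1}\big(2u+(2d-1)\delta\big)=\rho_d\le\rho_{i_w},$$
which gives (W2). All candidates are balanced, so the proof is complete. ∎

### 5.3. Equilibria With Cheap Links

**Proposition 2 (Cheap Links).** *There is an absolute constant $\varepsilon>0$ such that the restricted game has a balanced equilibrium whenever $\kappa\le\varepsilon\min\{\theta,\theta^3\}$.*

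*Proof of Proposition 2:* By Lemma 3, we may assume that (4) holds for $s=2$.

*1) The case $\kappa n^2\le\theta^3/120$.* Take the largest $s\le m$ satisfying (4). We show that $K_s$ is an equilibrium. For $s=m$ this is Lemma 4(a), so let $s<m$ and $\ell=n/s$.

From (4), $\theta<\sigma\le(2n+1)/s\le\frac52\ell$. Hence $s<5n/(2\theta)$ and $\kappa s(s+1)<\theta/12$. Since (4) fails at $s+1$, inequality (3) gives
$$E:=\frac{2n-1}{s+1}+\frac1s<\sigma+\frac\theta{12}<\frac43\theta.$$
Using $\frac1{s+1}\ge\frac2{3s}$ and $n\ge2$, we obtain
$$\ell\le\tfrac34E<\theta,\qquad \frac{n+1}s+\frac2{s+1}\le\tfrac32E<2\theta.$$
Lemma 4(b) thus excludes sets of size above $s$.

Let $\phi(y)=(y-\theta)^2+\mu y=\phi(\sigma/2)+(y-\sigma/2)^2$. The cost of a set of size $k\le s$ is a weighted average of $\phi(1/k)+\kappa k$ and the cost of $k$ used suppliers. By Lemma 4(a), it is enough to show that the current cost is at most $\phi(\sigma/2)$. Since $\ell<\sigma\le\frac52\ell$, we have $|\ell-\sigma/2|\le\ell/2$. The current cost minus $\phi(\sigma/2)$ therefore equals
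$$\Big(\ell-\frac\sigma2\Big)^2-\mu\frac{n-1}s+\kappa s\le\theta\ell\Big(\frac14-\frac38+\frac1{24}\Big)<0.$$

*2) The case $\kappa n^2>\theta^3/120$.* Limits and $o(\cdot)$ terms below refer to $\varepsilon\to0$ and are uniform in all other parameters. Both $n$ and $n/\theta$ exceed $(120\varepsilon)^{-1/2}$. Set
$$s=\min\Big\{m,\Big\lfloor\frac{4n}{5\theta}\Big\rfloor\Big\},\qquad \ell=\frac ns,\qquad z=\ell-\theta\ge\frac\theta4,\qquad \rho=\sqrt{\frac{\mu+z}\kappa}.$$
Since $\mu+z>\theta$, both $\rho$ and $\theta\rho$ are at least $\varepsilon^{-1/2}$. If $s<m$, then $z=(\frac14+o(1))\theta$, so $\ell+2/k\le2\theta$ for all $k\ge3/\theta$. We first exclude all deviations when $s=m$, and those of size $k\ge3/\theta$ when $s<m$.

If $\rho\ge s$, take $K_s$. Condition (4) holds because $\kappa s(s-1)\le\mu+z\le2\ell-\sigma$. When $s<m$, the hypothesis of Lemma 4(b) holds because $\ell(1+3/n)\le2\theta$. Lemma 4 and (2) exclude the stated deviations.

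If $\rho<s$, put $\tau=\lfloor\rho\ell\rfloor$ and $d=\lfloor\tau/\ell\rfloor$. Then $d<s$, $d=(1+o(1))\rho$, and $zd\to\infty$. Write $\tau s=nd+w$ with $0\le w<n$. Give $w$ retailers degree $d+1$ and the others degree $d$. Give each of the $s$ suppliers $\tau$ clients, spreading the links of the first group evenly. The links of the second group are then spread evenly too. Since $d+1\le s$, Lemma 2 realizes both groups.

All loads are within $\delta=1/(d(d+1))$ of one another. So Lemma 5 applies to each retailer, with every $x_j=(1+o(1))z$. Let $e$ be her degree.

- For $k<e$, the gaps are at most $\delta$. Hence $A=o(1)$ and $R_k\ge(2-o(1))z$.
- For $k\ge e$, the $e$ non-zero gaps lie in $[1/e-\delta,1/e]$. Hence $1-A\le1/d$ and $R_k\le(2z+1)/d=o(z)$.

Since $\kappa=(\mu+z)/\rho^2$ and $\mu<4z$, for small $\varepsilon$ we get $M_k>\kappa$ when $k<e$ and $M_k<\kappa$ when $k\ge e$. Lemma 5 excludes the stated deviations.

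It remains to treat $s<m$ and $k<3/\theta$. Such a set costs at least $\mu/k>\theta^2/4$. In both networks above, a retailer's degree $e$ satisfies $\theta e\to\infty$ and $e\le\rho+1$. Her current cost is therefore
$$(z+o(\theta))^2+\frac\mu e+\kappa e=\Big(\frac1{16}+o(1)\Big)\theta^2,$$
so these deviations are unprofitable as well. ∎

### 5.4. Existence of Nash Equilibria

**Theorem 2 (Existence of Non-empty Equilibria).** *Let Assumption 1 hold. A balanced equilibrium in which every retailer has a positive expected payoff exists under any one of the following conditions:*

1. $\gamma\le(1-\lambda)^2(1+\lambda)\max\left\{\frac19,\frac4{n+3}\right\}$;
2. $n\ge(\theta+2)m$;
3. $c\le\frac12\varepsilon\gamma\lambda D^2\min\{\theta,\theta^3\}$, *where $\varepsilon$ is the absolute constant of Proposition 2.*

*In particular, Assumption 1 alone suffices if $n\ge11m$ or $c=0$.*

*Proof of Theorem 2:* By Lemma 1, it is enough to treat the restricted game. Condition 2 is Proposition 1 with $s=m$, and condition 3 is Proposition 2.

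Condition 1 says that $4\theta\ge n+3$ or $\theta\ge9$. If $4\theta\ge n+3$, then Lemma 3 or Lemma 4 applies, according to whether $\sigma+2\kappa$ exceeds $n+\frac12$.

Otherwise $\theta\ge9$ and $n>4\theta-3\ge3(\theta+2)$. Take $s=\min\{m,\lfloor n/(\theta+2)\rfloor\}$, so that $n/s\ge\theta+2$. If $s<m$, then $s\ge3$ and $n/s<\frac43(\theta+2)\le2\theta-2$. Proposition 1 applies.

Finally, if $n\ge11m$, then condition 1 holds when $\theta\ge9$ and condition 2 holds when $\theta<9$. ∎

### 5.5. Discussion of the Existence Theorem

*Improving moves can cycle, even where Theorem 2 applies.* Let $m=3$, $n=3T+2$ and $\theta=T+\frac98$, with $T\ge1$. Keep $T$ single-link retailers fixed at each supplier. Give one remaining retailer one link and the other two links. By (2), the first strictly gains by leaving a supplier she shares with the second. The second strictly gains by moving a link to follow her. The chase never ends, so the game has no ordinal potential in the sense of Monderer and Shapley (1996).

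*Equilibrium does not force expansion.* Suppose all retailers have the same degree and so do all used suppliers. Every rewiring that preserves degrees leaves each retailer with the same residual loads, up to relabeling, and so preserves equilibrium. The expander-like networks that AV discuss are therefore no more stable than poorly connected networks with the same degrees.

## 6. Conclusion

Under Assumption 1, the cones are the only non-empty equilibria precisely when $\gamma<\gamma^*$. Under the same assumption, a nearly regular equilibrium exists in chains of every size once either cost meets a size-independent bound, and for all costs when $n\ge11m$.

Our results leave existence open when $\theta<\min\{9,(n+3)/4\}$, $n<(\theta+2)m$ and $\kappa>\varepsilon\min\{\theta,\theta^3\}$ hold together. We know of no counterexample in that region. We have not optimized the constant $9$ or computed $\varepsilon$.
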